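\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\code}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\odd}{odd}

\begin{document}
\sloppy

\title{A Sharp Criterion for Linear Minimum Distance of Generalized LDPC Ensembles with Unbounded Check Node Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For generalized LDPC (GLDPC) ensembles built from a finite list of check node types, linear minimum distance is tested by the sign of the growth rate of the average weight distribution near zero. This paper shows that the test fails for infinite lists, and finds its replacement. The codes considered have length $N$ and are intersections of $q\ge2$ independently permuted copies of an arbitrary binary linear base code. A parameter $\kappa$ is read off from the limiting erasure EXIT function of the base code. If $\kappa<1$, then with high probability the minimum distance is linear once $o(N)$ parity checks are appended. If $\kappa>1$, then with high probability no $o(N)$ checks can make it linear. The case $\kappa=1$ is left open. For a fixed countable mixture of check node types, truncated at length $\log N$, no checks need be appended when the local distances are at least $3$ (at least $2$ if $q\ge3$). In particular, explicit mixtures of Hamming codes, and LDPC ensembles of column weight $3$, have linear minimum distance although their growth rate is positive at every small relative weight.
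\end{abstract}

\section{Introduction}
Gallager's low-density parity-check (LDPC) codes \cite{Gallager} are obtained by stacking $q$ randomly permuted copies of a block-diagonal parity-check matrix. Using arbitrary local codes as blocks, in the manner of Tanner \cite{Tanner}, gives generalized LDPC (GLDPC) codes. Linear minimum distance was established for a single check node (CN) type in \cite{Boutros,Lentmaier}; see also \cite{BZ,BMZ}. Mulholland, Flanagan and Paolini \cite{MFP} treated a finite mixture of CN types. Their criterion is good growth rate behavior \cite{FPCF}, meaning that the exponent $G(\alpha)$ of the average number of codewords of weight $\alpha N$ is negative for small $\alpha$. It always holds for $q\ge3$. For $q=2$ it reads $C<1$, where $C$ counts local codewords of weight $2$.

The example in \cite{MFP} mixes Hamming codes of lengths $15$, $31$ and $63$. Does good growth rate behavior remain the criterion if this list is continued indefinitely, or if the first block row is an arbitrary matrix? The sufficient conditions just cited all bound the average number of codewords, so they cannot settle this. The necessary conditions of \cite{OTA,AT} rest on local words of weight $2$, of which Hamming codes have none. Typical and average weight distributions of irregular ensembles were predicted to differ in \cite{DMU}, by the replica method. Here the issue is whether such a difference can decide if an ensemble is asymptotically good.

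We show that it can. Let $\phi(p)$ be the limiting area under the erasure EXIT curve of the first block row between $0$ and $p$, and put
\begin{equation}\label{eq:kappa}
\kappa=\limsup_{p\to0}\frac{r\,\phi(p)}{p^{r}},\qquad r=\frac{q}{q-1}.
\end{equation}
Up to the addition of $o(N)$ parity checks, the minimum distance is linear with high probability if $\kappa<1$ (Theorem~\ref{thm:below}), and sublinear if $\kappa>1$ (Theorem~\ref{thm:above}). We assume only that the limit $\phi$ exists; the block row need not be sparse or block-diagonal. Nothing is claimed for $\kappa=1$. Theorem~\ref{thm:mix} specializes the result to countable mixtures, and Examples~\ref{ex:ham} and~\ref{ex:ldpc} give ensembles with linear minimum distance for which $G(\alpha)>0$ at all small $\alpha$.

The strongest earlier tool known to us for an arbitrary block row is Samorodnitsky's bound on weight enumerators \cite[Prop.~1.3]{Sam}. With the union bound it covers the range $\kappa<(\log2)^{1/(q-1)}$. Example~\ref{ex:ham} shows that, for $q=2$, the growth rate test cannot cover a larger range. We work instead with exponential moments of the nullity. The interpolation used is related to the Maxwell construction \cite{MMU} and to pinning arguments for the rank of sparse matrices \cite{CEGHR}. It is controlled by a maximum principle, in the spirit of Mourrat's Hamilton--Jacobi method \cite{Mourrat}. The passage from nullity to minimum distance uses a structure lemma for arbitrary linear codes, which extends the clusters of weight-$2$ words in \cite{AT}.

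\section{Preliminaries and Notation}
Fix $q\ge2$, so that $r=q/(q-1)\in(1,2]$. Logarithms are natural, $[N]=\{1,\dots,N\}$, and $|\bx|$ is the Hamming weight of $\bx$. We write w.h.p.\ for ``with probability tending to $1$ as $N\to\infty$''. The \emph{nullity} of a list of vectors is its length minus its rank.

\subsection{The Ensemble}
The \emph{base code} is any linear code $\B\subseteq\F^N$. Its parity-check matrix has columns $\bh_1,\dots,\bh_N$, and $Y_T$ denotes the span of the $\bh_i$ with $i\in T$. The random code is
\[
\code=\Pi_1\B\cap\dots\cap\Pi_q\B,
\]
where the $\Pi_\ell$ are independent uniform permutations of the coordinates. When $\B$ is a direct sum of local codes, this is Ensemble~1 of \cite{MFP}, since randomizing $\Pi_1$ does not affect weights.

Let $\bh_i^\ell$ be column $i$ of the $\ell$th permuted block row, padded with zeros in the other block rows. Column $i$ of the overall parity-check matrix is $\bc_i=\sum_\ell\bh_i^\ell$. For $m+n\le N$, let $D(m,n)$ and $Y(m,n)$ be the nullity and the span of the list
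\begin{equation}\label{eq:list}
\bc_1,\dots,\bc_m,\qquad \bh_i^\ell\quad(N-n<i\le N,\ 1\le\ell\le q).
\end{equation}
Thus $D(m,0)$ is the dimension of the subcode of $\code$ supported on the first $m$ positions.

\subsection{The Parameter $\kappa$}
For $S\subseteq[N]$, let $\B_S$ be the subcode of words supported in $S$. The notation $S\sim p$ means that $S$ contains each coordinate independently with probability $p$. Define
\[
\Phi(p)=\Phi_\B(p)=\E_{S\sim p}\dim\B_S,
\]
and $\Phi(p)=\Phi(1)$ for $p>1$. Since $\dim\B_S$ is the nullity of $(\bh_i)_{i\in S}$, differentiation on $[0,1]$ gives
\begin{align}
\Phi'(p)&=\sum_i\Pr(\bh_i\in Y_{S\setminus\{i\}}),\label{eq:d1}\\
\Phi''(p)&=\sum_{i\ne j}\Pr(\bh_i\equiv\bh_j\not\equiv0\bmod Y_{S\setminus\{i,j\}}).\label{eq:d2}
\end{align}
So $\Phi'/N$ is the erasure EXIT function, and $\Phi/N$ is increasing, convex and $1$-Lipschitz on $[0,1]$.

A sequence of base codes is \emph{convergent} if $\Phi/N$ tends pointwise, hence uniformly, to a function $\phi$. Every sequence has a convergent subsequence. For a convergent sequence, $\kappa\in[0,\infty]$ is defined by \eqref{eq:kappa}.

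The following comparison is standard for random-cluster measures \cite{Grimmett}.

\begin{lemma}\label{lem:dom}
(a) Suppose that a random set contains each coordinate with conditional probability at most $p$, given the other coordinates. Then the mean of any increasing function of it is at most the mean under $S\sim p$.

(b) For $\theta\ge0$ we have $\log\E_{S\sim p}e^{\theta\dim\B_S}\le\theta\,\Phi(e^\theta p)$. In particular, $\sum_{\bx\in\B}p^{|\bx|}=\E_{S\sim p}|\B_S|\le2^{\Phi(2p)}$.
\end{lemma}
\begin{proof}
For (a), couple the two sets one coordinate at a time. For (b), let $\E'$ refer to the law of $S\sim p$ reweighted by $e^{\theta\dim\B_S}$. Its conditional probabilities are at most $e^\theta p$. By Jensen's inequality,
\[
1/\E e^{\theta\dim\B_S}=\E'e^{-\theta\dim\B_S}\ge e^{-\theta\E'\dim\B_S},
\]
and (a) applies.
\end{proof}

\section{Minimum Distance Results for $\kappa<1$}
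We first exclude light codewords under a condition on $\Phi(p)$ for all $p$. We then show, by passing to subcodes, that only small $p$ matter.

\subsection{Base Codes Satisfying a Global Condition}
In this subsection the $q$ block rows may use different base codes. Each of them is assumed to satisfy
\begin{equation}\label{eq:cond}
\Phi(p)\le(1-\varepsilon)Np^r/r+b
\end{equation}
for \emph{all} $p\in[0,1]$, where $\varepsilon\in(0,1)$ and $b\ge0$. For $0<\theta\le1/2$ put
\[
F(m,n)=\frac1\theta\log\E e^{\theta D(m,n)},\qquad \tau_\theta=-\frac{\log(2-e^\theta)}\theta .
\]
Note that $\tau_\theta\to1$ as $\theta\to0$.

\begin{lemma}\label{lem:count}
Suppose that $q$ lists of vectors together have nullity $\nu$ modulo a subspace $Y$. The number of ways to choose $f$ entries from each list, with total sum in $Y$, is at most $\theta^{-qf}e^{\theta\nu}$. For $f=1$ it is also at most $(1+\nu/q)^q$.
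\end{lemma}
\begin{proof}
The linear relations modulo $Y$ form a code of dimension $\nu$. A relation is determined by its restriction to an information set, which has $\nu_\ell$ entries in list $\ell$, where $\sum\nu_\ell=\nu$. The count is therefore at most $\sum_{j\le qf}\binom\nu j\le\theta^{-qf}(1+\theta)^\nu$. For $f=1$ it is at most $\prod(1+\nu_\ell)\le(1+\nu/q)^q$.
\end{proof}

\begin{lemma}\label{lem:step}
If $m,k\ge1$ and $m+n+k\le N$, then
\begin{multline*}
F(m,n)-F(m-1,n)\\
\le\tau_\theta\left(\frac{F(m,n+k)-F(m,n)}{qk}+\frac2{\theta k}\right)^q.
\end{multline*}
\end{lemma}
\begin{proof}
Let $\Pr'$ and $\E'$ refer to the law reweighted by $e^{\theta D(m,n)}$, and let $\pi=\Pr'(\bc_{N-n}\in Y(m,n))$. Exchanging positions $m$ and $N-n$ gives
\begin{align*}
&\E e^{\theta D(m,n)}-\E e^{\theta D(m-1,n)}\\
&\quad=(e^\theta-1)\,\E\big[e^{\theta D(m-1,n)}\mathbf 1\{\bc_{N-n}\in Y(m-1,n)\}\big]\\
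&\quad\le(e^\theta-1)\,\pi\,\E e^{\theta D(m,n)}.
\end{align*}
So the increment of $F$ is at most $-\theta^{-1}\log(1-(e^\theta-1)\pi)$, which is at most $\tau_\theta\pi$ by convexity.

The law $\Pr'$ is unchanged if the $k$ positions in $(N-n-k,N-n]$ are permuted separately in each block row. Hence $k^q\pi$ is the mean number of ways to pick one of these $k$ columns from each block row with sum in $Y(m,n)$. Put $\nu=D(m,n+k)-D(m,n)$. By Lemma~\ref{lem:count},
\[
k^q\pi\le\E'\Big(1+\frac\nu q\Big)^q\le\E'\Big(\frac{2q+\log e^{\theta\nu}}{q\theta}\Big)^q .
\]
The function $(2q+\log u)^q$ is concave for $u\ge1$, and $\log\E'e^{\theta\nu}=\theta(F(m,n+k)-F(m,n))$. Jensen's inequality completes the proof.
\end{proof}

In the next lemma it is essential that $\theta$ and $K_1$ do not depend on $\beta$.

\begin{lemma}\label{lem:comp}
There are $\theta$ and $K_1$, depending only on $q$ and $\varepsilon$, with the following property. For each $\beta\in(0,1/2)$ there is $K_2=K_2(q,\varepsilon,\beta)$ such that
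\[
F(m,n)\le K_1N(n/N)^r+qb+K_2
\]
whenever $m\le(1-\beta)N$ and $m+n\le(1-\beta/2)N$.
\end{lemma}
\begin{proof}
Choose $\gamma\in(0,1)$ with $(1-\varepsilon)(1+2\gamma)<1$, and put $\sigma=1+\gamma/2$. There is $\tau>1$ such that, for all $a>0$ and $v\ge0$,
\begin{equation}\label{eq:strict}
\sigma a^q+v\le1\ \Longrightarrow\ \tau(a+v/q)^q<\sigma a^q+v .
\end{equation}
Indeed, by convexity in $v$ it suffices to check the endpoints. At $v=0$ we need $\tau<\sigma$. At $v=1-\sigma a^q$ we have $a+v/q\le\frac1q+(1-\frac1q)\sigma^{-1/(q-1)}<1$, so any $\tau$ close to $1$ will do. Fix $\theta$ with $\tau_\theta<\tau$ and $(1-\varepsilon)(1+2\gamma)e^{2\theta}\le1$.

A set $S\sim n/N$ has at least $n$ elements with probability at least $1/2$. The block rows are independent, so Lemma~\ref{lem:dom}(b) and \eqref{eq:cond} give
\begin{equation}\label{eq:init}
F(0,n)\le\frac{q-1}{1+2\gamma}N(n/N)^r+qb+\frac q\theta .
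\end{equation}

Let $w_0$ be a large constant depending on $q,\varepsilon,\beta$. We may assume $N\ge w_0$, because $F\le qN$. Put $x_0=(w_0/N)^{1/r}$ and define
\begin{align*}
a(y,x)&=\Big(\frac{x+x_0}{1+2\gamma-(1+\gamma)y}\Big)^{1/(q-1)},\\
\psi(u)&=(4/\beta)\,(u-1+\beta/2)_+^2,\\
g(y,x)&=(q-1)(x+x_0)\,a(y,x)+\psi(y+x).
\end{align*}
The term $\psi$ is a barrier near the boundary $m+n=N$. We have
\[
\partial_yg=(1+\gamma)a^q+\psi',\qquad\partial_xg=qa+\psi'.
\]

We claim that the maximum of $F(m,n)-Ng(m/N,n/N)$, over $m\le(1-\beta)N$ and $m+n\le N$, occurs at $m=0$. Suppose that it occurs at $(m,n)=(yN,xN)$ with $m\ge1$. Write $a=a(y,x)$ and $v=\psi'(y+x)$. Below, $o(\cdot)$ refers to $w_0\to\infty$, uniformly in $N,m,n$. Maximality gives
\begin{equation}\label{eq:back}
N\big[g(y,x)-g(y-\tfrac1N,x)\big]\le F(m,n)-F(m-1,n)\le1.
\end{equation}
Thus $\psi'(y+x-1/N)\le1$, and so $y+x\le1-\beta/4$.

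Take $k=\lceil\sqrt{w_0}/a\rceil$, so that $1/k=o(a)$. Since $aN(x+x_0)\ge w_0/3$ and $Nx_0\ge w_0$, we have $k/N=o(x+x_0)$. In particular $m+n+k\le N$, and both $a(y,x+k/N)$ and $a(y-1/N,x)$ equal $(1+o(1))a$.

Consider $\psi'$ on $[y+x-1/N,\,y+x+k/N]$. Either it vanishes there, or $x+k/N>\beta/2$. In the second case $a$ is bounded away from $0$, while $\psi'$ varies by $o(1)$. In both cases $\psi'=v+o(a^q)$ on this interval, and $a^q=O(a)$.

For large $w_0$, the left side of \eqref{eq:back} is therefore at least $\sigma a^q+v$. Maximality also gives $F(m,n+k)-F(m,n)\le k((q+o(1))a+v)$. By Lemma~\ref{lem:step}, the middle term of \eqref{eq:back} is then at most $\tau(a+v/q)^q$. This contradicts \eqref{eq:strict} and proves the claim.

By the claim and \eqref{eq:init}, $F\le Ng+qb+q/\theta$. In the stated range $\psi=0$, so $Ng\le K_1(N(n/N)^r+w_0)$ with $K_1=2(q-1)/\gamma$.
\end{proof}

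\begin{lemma}\label{lem:global}
There are $\delta_0,c_0,K_0>0$, depending only on $q$ and $\varepsilon$, such that for $1\le w\le\delta_0N$ the probability that $\code$ has a word of weight $w$ is at most $e^{K_0(b+1)-c_0w}$.
\end{lemma}
\begin{proof}
Take $\theta$ and $K_1$ from Lemma~\ref{lem:comp}. Choose $\beta$ so that $2e\beta\theta^{-q}e^{4K_1}\le1/e$, and let $\delta_0=(\beta/4)^r$. We may assume $\beta w\ge8$. Put $m=\lfloor(1-\beta)N\rfloor$. Let $Z_f$ count the $f$-subsets $I$ of the last $N-m$ positions with $\sum_{i\in I}\bc_i\in Y(m,0)$.

For $1\le f\le w$, take $n=\lceil N(f/N)^{1/r}\rceil$. Then $f\le n\le\beta N/2$, $n^q\ge Nf^{q-1}$ and $N(n/N)^r\le4f$. The last $N-m$ positions are exchangeable separately in each block row. Lemmas~\ref{lem:count} and~\ref{lem:comp} therefore give
\begin{align*}
\E Z_f&\le\binom{N-m}f\binom nf^{-q}\theta^{-qf}e^{\theta F(m,n)}\\
&\le\Big(\frac{2e\beta N}f\Big)^f\Big(\frac f{\theta n}\Big)^{qf}e^{4K_1f+qb+K_2}\\
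&\le e^{qb+K_2-f}.
\end{align*}
Given that $\code$ has words of weight $w$, pick one uniformly. Its support is a uniform $w$-subset of $[N]$. By Chebyshev's inequality, with probability at least $1/2$ it has $f\ge\beta w/2$ elements among the last $N-m$ positions, and then $Z_f\ge1$. The required probability is thus at most $2\sum_{\beta w/2\le f\le w}\E Z_f\le4e^{qb+K_2-\beta w/2}$.
\end{proof}

\subsection{General Base Codes}
At $p=1$ and $b=0$, condition \eqref{eq:cond} forces a negative design rate. We will therefore apply Lemma~\ref{lem:global} to subcodes of $\B$, chosen so that they retain a given light word with probability that is not too small.

A \emph{cluster system} is a set $U\subseteq[N]$ together with a partition of $[N]\setminus U$ into \emph{clusters}. Let $\odd(\bx)$ be the number of clusters on which $\bx$ has odd weight, and let $W=\{\bx:\odd(\bx)=0\}$. Put
\[
\Delta(S)=\dim\B_S-\dim(\B\cap W)_S .
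\]
This is the dimension of the image of $\B_S$ in $\F^N/W$, so it increases with $S$.

We use the following theorem on intersecting families; see \cite{Friedgut}. \emph{If any two members of a family of subsets of a finite set share at least two elements, and $p<1/3$, then $S\sim p$ lies in the family with probability at most $p^2$.} The two members are allowed to coincide.

\begin{lemma}\label{lem:struct}
Let $\xi,\mu\in(0,1)$ and $0<P_0\le\mu\xi/8$. There is $L=L(\xi,\mu,P_0)$ with the following property. If $\Phi(2P_0)\le\mu\xi P_0N/8$ and $0<p\le1/L$, then there is a cluster system such that:
\begin{itemize}
\item[(a)] $|U|\le\xi N$, each cluster has size at most $L$, and $\bh_i+\bh_j\in Y_U$ for $i,j$ in the same cluster;
\item[(b)] $\sum_J|J|(|J|-1)\le2\Phi(P_0)/((1-\mu)^3P_0^2)$, the sum being over clusters;
\item[(c)] $\E_{S\sim p}\Delta(S)\le LNp^3$.
\end{itemize}
If its clusters are split into singletons, then $\E_{S\sim p}\Delta(S)\le LNp^2$.
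\end{lemma}
\begin{proof}
We have $\Phi(P_0)\ge\int_{\mu P_0}^{P_0}(P_0-P)\Phi''(P)\,dP$. So some $P\in[\mu P_0,P_0]$ satisfies $\Phi''(P)\le2\Phi(P_0)/((1-\mu)P_0)^2$. By convexity, $\Phi'(P)\le\Phi(2P_0)/P_0\le\mu\xi N/8$.

Let $T\sim P$ and $U_0=\{i:\bh_i\in Y_T\}$. Partition the other coordinates into classes by the value of $\bh_i$ modulo $Y_T$. By \eqref{eq:d1}, $\E|U_0|\le PN+\Phi'(P)\le\mu\xi N/4$. By \eqref{eq:d2}, the sum of $|J|(|J|-1)$ over classes has mean at most $\Phi''(P)$.

Let $S\sim p$ be independent of $T$. Call $i\notin U_0$ \emph{exceptional} if the support of some word of $\B_S$ meets the class of $i$ exactly in $\{i\}$. We claim that
\begin{equation}\label{eq:exc}
\Pr(i\text{ is exceptional})\le p^3/P^2\qquad(p<P/3).
\end{equation}
It is necessary that $i\in S\setminus T$, which has probability at most $p$. Condition on this event, on $V=S\cap T$, and on $R=(S\triangle T)\setminus\{i\}$. Then $S'=S\cap R$ contains the elements of $R$ independently, with a common probability at most $p/P$. Also $T=V\cup(R\setminus S')$. If $i$ is exceptional, there is $X\subseteq S'$ with
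\begin{gather*}
\bh_i\equiv\sum_{j\in X}\bh_j\bmod Y_V,\\
\bh_i\notin Y_T,\qquad\bh_i+\bh_j\notin Y_T\quad(j\in X).
\end{gather*}
Let $S_1,S_2$ be two values of $S'$ with this property, with corresponding sets $X_1,X_2$ and $T_1,T_2$. Since $V\cup(X_2\setminus S_1)\subseteq T_1$,
\[
\bh_i\equiv\sum_{j\in X_2\cap S_1}\bh_j\bmod Y_{T_1}.
\]
Hence $X_2\cap S_1\ne\emptyset$, and likewise $X_1\cap S_2\ne\emptyset$. If $S_1\cap S_2=\{j\}$, then $j\in X_1$ and $\bh_i+\bh_j\in Y_{T_1}$, a contradiction. So $|S_1\cap S_2|\ge2$, and the quoted theorem gives \eqref{eq:exc}.

Apply Markov's inequality three times, with failure probabilities $\mu/2$, $1-\mu$ and $\mu/4$. We obtain a set $T$ for which $|U_0|\le\xi N/2$, the classes satisfy (b), and the mean number of exceptional coordinates, over $S$, is at most $4Np^3/(\mu P^2)$. By (b) and $\Phi(P_0)\le N$, the classes larger than a suitable $L_0(\xi,\mu,P_0)$ cover at most $\xi N/2$ coordinates. Add them to $U_0$ to form $U$, and take the other classes as clusters. This gives (a) and (b).

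If a word of $\B_S$ is odd on a cluster $J$, then $J$ contains an exceptional coordinate or $|J\cap S|\ge3$. The number of such clusters bounds $\Delta(S)$. The mean number of clusters with $|J\cap S|\ge3$ is at most $NL_0^2p^3$, which proves (c).

Finally, a coordinate outside $U$ in the support of $\B_S$ is exceptional or shares its cluster with another element of $S$. The mean number of the latter kind is at most $NL_0p^2$. This proves the statement about singletons.
\end{proof}

\begin{lemma}\label{lem:tail}
Suppose that all clusters have size at most $L$, where $L\ge1$. If $M\ge1$ and $0<4LMz\le1$, then
\[
\log_2\sum_{\bx\in\B}z^{|\bx|}M^{\odd(\bx)}\le\Phi(4z)+\E_{S\sim4Mz}\Delta(S).
\]
\end{lemma}
\begin{proof}
Define a law $\Pr_0$ for $S$, independent over the elements of $U$ and over the clusters. Each element of $U$ is included with probability $z$. For a cluster $J$ and $\emptyset\ne I\subseteq J$, the event $S\cap J=I$ has probability $Mz^{|I|}$ if $|I|$ is odd, and $z^{|I|}$ otherwise. Since $M((1+z)^L-1)\le1/2$, this leaves probability at least $1/2$ for $S\cap J=\emptyset$.

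The probability $\Pr_0(\supp\bx\subseteq S)$ is at least $z^{|\bx|}M^{\odd(\bx)}$ for every $\bx$, and at most $(2z)^{|\bx|}$ for $\bx\in W$. Hence the sum in the lemma is at most $\E_0|\B_S|$, and Lemma~\ref{lem:dom}(b) gives $\E_0|(\B\cap W)_S|\le2^{\Phi(4z)}$. Let $\Pr_1$ be $\Pr_0$ reweighted by $|\B_S|$. Then
\[
\frac{\E_0|(\B\cap W)_S|}{\E_0|\B_S|}=\E_12^{-\Delta(S)}\ge2^{-\E_1\Delta(S)}.
\]
Adding an element to $S$ multiplies $\Pr_0(S)$ by at most $2Mz$, and $|\B_S|$ by at most $2$. So Lemma~\ref{lem:dom}(a) gives $\E_1\Delta(S)\le\E_{S\sim4Mz}\Delta(S)$.
\end{proof}

\begin{theorem}\label{thm:below}
(i) For $\varepsilon,p_1\in(0,1)$ there are $\delta,c,K>0$, depending only on $q,\varepsilon,p_1$, with the following property. If $\B$ satisfies \eqref{eq:cond} for all $p\le p_1$, then for $1\le w\le\delta N$,
\[
\Pr(\code\text{ has a word of weight }w)\le e^{K(b+1)-cw}.
\]

(ii) For a convergent sequence of base codes with $\kappa<1$, there are $\delta>0$ and $w_N=o(N)$ such that w.h.p.\ no word of $\code$ has weight in $[w_N,\delta N]$. Appending a suitable deterministic set of $o(N)$ parity checks gives $d_{\min}>\delta N$ w.h.p.
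\end{theorem}
\begin{proof}
For (i) we may assume $b\le w$. Let $\delta_0,c_0,K_0$ be the constants of Lemma~\ref{lem:global} for $\varepsilon/4$, and put $\xi=\varepsilon p_1/32$. Choose $\eta\in(0,1)$, then $M\ge1$, and $\mu\in(0,1)$, so that
\[
\xi^{-\eta}\le e^{c_0/2},\quad M^\eta\ge2^{18q}e,\quad\frac{1-3\varepsilon/4}{(1-\mu)^3}\le1-\frac\varepsilon2 .
\]
Next choose $P_0$ small, and finally choose $\delta\le\delta_0$ small in terms of all the other constants. Since $r>1$ and $b\le\delta N$, the hypothesis of Lemma~\ref{lem:struct} then holds, and $\Phi(P_0)\le(1-3\varepsilon/4)NP_0^r/r$.

Put $z=(w/N)^{1/r}$. Take the cluster system of Lemma~\ref{lem:struct} for $p=4Mz$, and split it into singletons if $q\ge3$. In both cases the exponent of $p$ in the bound on $\E\Delta$ exceeds $r$. Hence, for small $\delta$,
\begin{equation}\label{eq:sys}
\E_{S\sim4Mz}\Delta(S)\le w,\quad\sum_J|J|(|J|-1)\le\Big(1-\frac\varepsilon2\Big)N .
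\end{equation}
Call a word $\bx\in\code$ of weight $w$ \emph{nearly even} if $\sum_\ell\odd(\Pi_\ell^{-1}\bx)\le\eta w$.

\emph{Words that are not nearly even.} Their mean number is at most
\[
\binom Nw^{1-q}z^{-qw}M^{-\eta w}\Big(\sum_{\bx\in\B}z^{|\bx|}M^{\odd(\bx)}\Big)^q .
\]
We have $\binom Nw^{1-q}\le z^{qw}$ and $\Phi(4z)\le16w+b\le17w$. By Lemma~\ref{lem:tail} and \eqref{eq:sys}, the mean is at most $M^{-\eta w}2^{18qw}\le e^{-w}$.

\emph{Nearly even words.} For each $\ell$, mark each cluster with probability $\xi$, independently of everything else. Let $\B^\ell$ consist of the words of $\B$ that are even on every unmarked cluster. Call the marking \emph{small} if, for each $\ell$, the marked clusters cover at most $3\xi N$ coordinates.

The dimension of $\B^\ell_S$ is at most the number of elements of $S$ in $U$ or in marked clusters, plus $\sum_J(|S\cap J|-1)_+$. For a small marking this gives
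\[
\Phi_{\B^\ell}(p)\le4\xi Np+\frac{p^2}2\sum_J|J|(|J|-1).
\]
For $p\ge p_1$, this is at most $(1-\varepsilon/4)Np^2/2\le(1-\varepsilon/4)Np^r/r$. For $p\le p_1$, the subcode $\B^\ell$ inherits \eqref{eq:cond}. So Lemma~\ref{lem:global} applies to $\bigcap_\ell\Pi_\ell\B^\ell$, for every small marking.

Now fix permutations for which a nearly even word exists, and fix one such word. All its odd clusters are marked with probability at least $\xi^{\eta w}$. They cover at most $Lw\le\xi N$ coordinates. In each block row, the other marked clusters cover at most $2\xi N$ coordinates with probability at least $1/2$. Thus, with probability at least $2^{-q}\xi^{\eta w}$, the marking is small and the word lies in $\bigcap_\ell\Pi_\ell\B^\ell$. It follows that a nearly even word exists with probability at most
\[
2^q\xi^{-\eta w}e^{K_0(b+1)-c_0w}\le2^qe^{K_0(b+1)-c_0w/2}.
\]
This proves (i).

If $\kappa<1$, uniform convergence gives \eqref{eq:cond} on some interval $[0,p_1]$, with $b=o(N)$. Sum (i) over $w\ge w_N=K(b+1)/c+\sqrt N$. By the Varshamov bound, there is a linear code with minimum distance above $w_N$ and $o(N)$ parity checks. Appending these checks proves (ii).
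\end{proof}

\section{Minimum Distance Results for $\kappa>1$}
The converse needs a lower bound on the dimension of a shortened code. All block rows now use the same base code.

\begin{lemma}\label{lem:lower}
Fix $p,y_0\in(0,1)$. For any sequence of base codes, w.h.p.
\[
D(\lfloor y_0N\rfloor,0)\ge(q-1)\big(r\Phi(p)-y_0^{1-r}Np^r\big)-o(N).
\]
\end{lemma}
\begin{proof}
A transposition in one permutation changes each nullity considered below by at most $2$. Revealing the permutations entry by entry shows that these nullities have variance $O(N)$. It therefore suffices to bound $d_N(m,n)=\E D(m,n)$.

The increments of $d_N$ lie in $[0,q]$. By exchangeability, $d_N$ is convex in each argument. Passing to a subsequence, we may assume that $d_N(\lfloor yN\rfloor,\lfloor xN\rfloor)/N$ converges uniformly to a Lipschitz function $d$ on the triangle $x,y\ge0$, $x+y\le1$. We claim that
\begin{equation}\label{eq:HJ}
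\partial_yd\ge(\partial_xd/q)^q
\end{equation}
at each interior point $(y,x)$ of differentiability.

Put $m=\lfloor yN\rfloor$, $n=\lfloor xN\rfloor$, $k=\lfloor N^{3/4}\rfloor$ and $a=\partial_xd/q$. By convexity, increments of $d_N$ within distance $o(N)$ of $(m,n)$ converge to the partial derivatives of $d$.

Start from the list \eqref{eq:list} for $(m,n-k)$. Add, one at a time, the $k$ columns of block row $\ell$ that it lacks relative to the list for $(m,n)$. By exchangeability and the symmetry between block rows, each of them lies in $Y(m,n-k)$ with probability at least
\[
\big(d_N(m,n-k)-d_N(m,n-k-1)\big)/q=a-o(1).
\]
Since $k\gg\sqrt N$, the nullity increases by at least $(a-o(1))k$ w.h.p.

Let $a_\ell$ be the fraction of the columns $\bh_i^\ell$, $m<i\le N-n$, that lie in $Y(m,n)$. Given the past, each added column is uniform among the unused columns of its block row. Its conditional probability of increasing the nullity is thus at most $a_\ell+O(k/N)$. The total increase differs from the sum of these conditional probabilities by a martingale of variance at most $k$. Hence $a_\ell\ge a-o(1)$ w.h.p., for every $\ell$. Therefore
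\[
\Pr(\bc_{m+1}\in Y(m,n))\ge\E\prod_\ell a_\ell\ge a^q-o(1),
\]
which is \eqref{eq:HJ}.

By \eqref{eq:HJ}, the derivative of $d$ in the direction $(1,-p/y_0)$ is almost everywhere at least $\min_{a\ge0}(a^q-qap/y_0)=-(q-1)(p/y_0)^r$. Integrate along almost every segment with this direction and use continuity. This gives
\[
d(y_0,0)\ge d(0,p)-(q-1)y_0^{1-r}p^r .
\]
Finally, $d_N(0,\lfloor pN\rfloor)=q\Phi(p)+O(\sqrt N)$ and $q=(q-1)r$.
\end{proof}

\begin{theorem}\label{thm:above}
Consider a convergent sequence of base codes with $\kappa>1$. For every $\delta\in(0,1)$ there is $c>0$ such that w.h.p.\ $\code$ has a subcode of dimension at least $cN$ supported on at most $\delta N$ positions. In particular, w.h.p.\ $d_{\min}\le\delta N$, even after any $o(N)$ parity checks are appended.
\end{theorem}
\begin{proof}
If $\kappa=\infty$, apply Lemma~\ref{lem:lower} with $y_0=\delta$ and a suitable $p$. Otherwise fix $y_0<1$ with $y_0^{1-r}<\kappa$, and put
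\[
\gamma=\delta(1-y_0)/2,\qquad j=\lceil6/\delta\rceil,\qquad\xi=\gamma/(8j^2).
\]
Since $\phi(p)=O(p^r)$, Lemma~\ref{lem:struct} applies with $\mu=1/2$, a small $P_0$ and all large $N$. Split the clusters into singletons if $q\ge3$. The constant $L$ does not depend on $p$. So we can fix a small $p$ for which
\[
\liminf_{N\to\infty}r\Phi_{\B\cap W}(p)/(Np^r)>y_0^{1-r}.
\]
Let $\code'=\bigcap_\ell\Pi_\ell(\B\cap W)\subseteq\code$ and $m=\lfloor y_0N\rfloor$. By Lemma~\ref{lem:lower}, there is $c_1>0$ such that $\dim\code'_{[m]}\ge c_1N$ w.h.p.

If $q\ge3$, then $\code'$ is supported on $\Pi_1U$, which has size at most $\delta N$, and we are done. For $q=2$ we distinguish two cases.

\emph{Case 1: $\dim\code'\le\gamma N$.} By exchangeability, w.h.p.\ at least three quarters of the $m$-subsets $I$ of $[N]$ have $\dim\code'_I\ge c_1N$. Let $e_m$ be the average of $\dim\code'_I$ over these $\binom Nm$ subsets; it is convex in $m$. The average support size of $\code'_I$ is
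\[
m(e_m-e_{m-1})\le\frac{m\dim\code'}{N-m+1}\le\frac{\delta N}2 .
\]
So at least half of the sets $I$ give support size at most $\delta N$. Some $I$ has both properties.

\emph{Case 2: $\dim\code'>\gamma N$.} Let $Z$ consist of the words of $\Pi_1W\cap\Pi_2W$ that vanish on $\Pi_1U\cup\Pi_2U$. Its dimension $\nu$ is at least $(\gamma-2\xi)N$. By Lemma~\ref{lem:struct}(a), each of the two syndromes of a word of $Z$ lies in $Y_U$. So $\code\cap Z$ has codimension at most $2\xi N$ in $Z$.

The space $Z$ is the cycle space of a bipartite multigraph. Its vertices are the clusters of the two block rows, and its edges are the positions outside $\Pi_1U\cup\Pi_2U$. Take a spanning forest. Walk around each tree, using each edge twice, and concatenate these walks. Cut the result into $j$ consecutive segments of at most $2N/j+1$ edges each.

Assign each of the $\nu$ non-forest edges to a pair of segments that touch its endpoints. Some pair receives at least $\lceil\nu/j^2\rceil$ edges. Keep that many of them, together with the two segments. This subgraph has at most $5N/j+3\le\delta N$ edges. The union of the two segments is connected within each tree, except for at most one tree, where it has two components. So the subgraph has at least $\nu/j^2-1$ independent cycles. It therefore supports a subcode of $\code$ of dimension at least
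\[
\nu/j^2-1-2\xi N\ge\gamma N/(2j^2)-1.\qedhere
\]
\end{proof}

\section{Minimum Distance Results for Infinite Mixtures}
Let $I_c$ be a countable set of CN types. Type $t$ has a nonzero local code of length $s_t$ and minimum distance at least $2$, with weight enumerator $A^{(t)}(z)=\sum_uA_u^{(t)}z^u$. Let $\Phi_t$ be the function $\Phi$ of this local code. The edge fractions $\rho_t$ sum to $1$.

At block length $N$, the base code is the direct sum of $\lfloor\rho_tN/s_t\rfloor$ copies of each local code with $s_t\le\log N$. The $o(N)$ remaining coordinates are fixed to zero. This sequence is convergent, with $\Phi\le N\phi$ and
\[
\phi(p)=\sum_t\rho_t\Phi_t(p)/s_t .
\]

\begin{theorem}\label{thm:mix}
Consider such a mixture. If $\kappa>1$, then $d_{\min}/N\to0$ in probability. If $\kappa<1$, there is $\delta>0$ such that, for any $w_N\to\infty$, w.h.p.\ no codeword has weight in $[w_N,\delta N]$. If $\kappa<1$ and either $q\ge3$ or all local distances are at least $3$, then $\Pr(d_{\min}\le\delta N)\to0$.
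\end{theorem}
\begin{proof}
The first statement follows from Theorem~\ref{thm:above}, and the second from Theorem~\ref{thm:below}(i) with $b=0$. For the third it remains to exclude each fixed weight $w$. If all local distances are at least $d_0$, the base code has $O(N^{w/d_0}\log^wN)$ words of weight $w$. The mean number in $\code$ is then $O(N^{(q/d_0-q+1)w}\log^{qw}N)$. This tends to zero, since $q/d_0<q-1$ in both cases.
\end{proof}

For finite $I_c$ we have $\phi(p)=Cp^2/2+O(p^3)$, where $C=2\sum_t\rho_tA_2^{(t)}/s_t$. So $\kappa=C$ for $q=2$ and $\kappa=0$ for $q\ge3$, which recovers the condition of \cite{MFP}. For $q=2$ and $0<C<1$, the number of codewords of weight $2$ has mean tending to $C^2/2$ and bounded second moment. Such words therefore occur with probability bounded away from zero. In this case the statement in \cite{MFP} must be read with the lightest words expurgated.

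Let $\Lambda(z)=\sum_t(\rho_t/s_t)\log A^{(t)}(z)$, and let $h$ be the binary entropy function. The growth rate is
\[
G(\alpha)=(1-q)h(\alpha)+q\inf_{z>0}\big[\Lambda(z)-\alpha\log z\big].
\]
This is the formula of \cite{MFP}. By the G\"artner--Ellis theorem it remains the exponent of the average weight distribution, at small $\alpha>0$, when $I_c$ is infinite.

Suppose that $\Lambda(z)\ge C'z^r/r$ for all small $z$. The minimizing $z$ tends to $0$ with $\alpha$, and $h(\alpha)\le\alpha\log(e/\alpha)$. Hence
\begin{equation}\label{eq:G}
G(\alpha)\ge(q-1)\,\alpha\log C'\quad\text{for all small }\alpha .
\end{equation}

\begin{example}\label{ex:ham}
Let $q=2$. For $t\ge4$, let type $t$ be the Hamming code of length $s_t=2^t-1$. Put $\eta_t=t2^{-t}$, and for $0<\lambda\le8/3$ take
\[
\rho_t=\lambda\eta_t\quad(t\ge5),\qquad\rho_4=1-3\lambda/8 .
\]
The design rate is at least $7/15$. We show that $\kappa=3\lambda/2$.

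First, $A_u^{(t)}\le s_t^{u-1}/u!$ for $u\ge3$, so $\Phi_t(p)\le A^{(t)}(p)-1\le s_t^2p^3e^{s_tp}$. Let $t_0$ be the largest $t$ with $\eta_t\ge4p$. The types $t\le t_0$ contribute $O(t_0e^{t_0/4}p^3)=o(p^2)$ to $\phi(p)$.

Next, a uniformly random set of $u$ nonzero vectors in $\F^t$ has mean rank $\min(u,t)-O(1)$. It follows that $\Phi_t(p)/s_t=(p-\eta_t)_++O(\eta_t/\sqrt t)$, uniformly in $p$. Summing over $t>t_0$ gives
\[
\phi(p)=\lambda\Psi(p)+o(p^2),\qquad\Psi(p)=\sum_t\eta_t(p-\eta_t)_+ .
\]
Write the largest $\eta_t$ not exceeding $p$ as $vp$, where $1/2<v\le1$. Since $\eta_{t+1}/\eta_t\to1/2$,
\[
2\Psi(p)/p^2=4v-\tfrac83v^2+o(1).
\]
The upper limit is $3/2$ and the lower limit is $4/3$. Thus $\kappa=3\lambda/2$. By Theorem~\ref{thm:mix}, the minimum distance is linear w.h.p.\ for $\lambda<2/3$ and sublinear for $\lambda>2/3$, although $C=0$ throughout.

On the other hand, the MacWilliams identity gives $A^{(t)}(z)\ge\max\{1,2^{-t}(1+z)^{s_t}\}$ for $0\le z\le1$. So
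\[
\Lambda(z)\ge\lambda(\log2)\,\Psi(\log_2(1+z))-o(z^2).
\]
Hence \eqref{eq:G} holds for every $C'<4\lambda/(3\log2)$. For
\[
\tfrac34\log2=0.519\ldots<\lambda<\tfrac23,
\]
the growth rate is positive at every small $\alpha$, and yet the minimum distance is linear w.h.p.

The same bound gives $\limsup_{z\to0}2\Lambda(z)/z^2\ge\kappa/\log2$. If $G\le0$ near zero, Legendre duality gives $2\Lambda(z)\le\log(1+z^2)$ for small $z$. So the growth rate test fails for this family as soon as $\kappa>\log2$.
\end{example}

\begin{example}\label{ex:ldpc}
Let $q=3$, and let the local codes be the single parity-check codes of lengths $s\ge2$. Assume that $\rho_s=(\lambda+o(1))s^{-3/2}/(2\sqrt\pi)$ as $s\to\infty$, with $\lambda>0$. Only the tail is prescribed, so the design rate may be arbitrarily close to $1$. Riemann sums in $u=sp$ and $u=sz$ give
\begin{align*}
\phi'(p)&=\sum_s\rho_s\big(1-(1-p)^{s-1}\big)=(\lambda+o(1))\sqrt p,\\
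\Lambda(z)&=\sum_s\frac{\rho_s}s\log\frac{(1+z)^s+(1-z)^s}2\\
&=\big(\tfrac23\lambda\chi+o(1)\big)z^{3/2},
\end{align*}
where
\[
\chi=\frac1{2\sqrt\pi}\int_0^\infty\frac{\tanh u}{u^{3/2}}\,du=\frac{(2^{3/2}-1)\zeta(3/2)}{\pi\sqrt2}\approx1.075.
\]
Thus $\kappa=\lambda$. These LDPC codes have linear minimum distance w.h.p.\ for $\lambda<1$, and sublinear minimum distance for $\lambda>1$. By \eqref{eq:G}, their growth rate is positive at every small $\alpha$ already for $\lambda>1/\chi\approx0.930$.
\end{example}

\end{document}
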